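# The Limits of Minimal Refinement in Description Logics with Cyclic Terminologies

Claude

*Autonomous unpublished manuscript*

**Abstract.** Badea and Nienhuys-Cheng designed a refinement operator for the description logic $\mathcal{ALER}$ whose steps are meant to be *minimal* unless they introduce $\bot$. They proposed to pursue minimality in the presence of a background terminology. We show that this cannot be achieved for cyclic terminologies in general, even with a single role. Relative to one terminology of two definitions, subsumption is *dense*, so no refinement step is minimal. Our main result is that the step from $\top$ to an atom can conceal an arbitrary computable linear order: a linear order with endpoints is isomorphic to a subsumption interval, relative to some terminology, iff it has a computable copy. Hence, given a terminology, minimality of a step is $\Pi^0_1$-complete, reachability by minimal steps is $\Sigma^0_2$-complete, and the absence of infinite descending chains in an interval is $\Pi^1_1$-complete. Finally, for one fixed terminology, every effective, weakly complete operator makes steps that skip a finite, but not computably bounded, number of hypotheses.

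## 1 Introduction

Many learning systems search a space of hypotheses by repeatedly specializing a candidate. The permitted specializations are given by a *refinement operator*. Its steps should be small, since a large step may pass over the hypothesis being sought. How small they can be depends on the order structure of the hypothesis space. For clauses, certain infinite chains already rule out ideal (locally finite, complete and proper) operators [9].

Badea and Nienhuys-Cheng [1] brought this approach to the description logic $\mathcal{ALER}$. For the empty terminology, they observed that a complete operator cannot be minimal, and conjectured that only steps introducing $\bot$ need to be exceptions. Their paper closes with the plan of reducing non-minimality relative to a non-empty terminology. This plan is our subject. We make no claim about the empty terminology.

*Example 1.* Let $P$ be the move relation of a game and $A$ the set of losing positions. The terminology

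$$\mathcal T_0=\{\,A=\forall P.\neg A,\quad A\to\exists P.\top\,\}$$

says that a position is losing iff no move leads to a losing position, and that play never ends. Without $\mathcal T_0$ the step $\top\rightsquigarrow A$ is minimal. With it, $\exists P.\exists P.A$ lies strictly in between. We shall see that *every* proper step can be subdivided relative to $\mathcal T_0$.

Later work showed that ideal operators do not exist for $\mathcal{ALC}$ [11], but do exist for $\mathcal{EL}$ [10]. Closest to our subject is Kriegel's study of minimal steps in $\mathcal{EL}$ [7, 8]. There, every strict subsumption decomposes into finitely many minimal steps if the terminology is empty or cycle-restricted. The number of steps can be non-elementary, and for general terminologies a decomposition need not exist. Undecidability is known for some neighbouring problems: separating Abox individuals by $\mathcal{EL}$ concepts in an $\mathcal{ALC}$ knowledge base [5], and verifying least common subsumers in the presence of inverse roles and a terminology [6].

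We go beyond individual counterexamples by determining *all* linear orders that occur as the full set of hypotheses between two $\mathcal{ALER}$ concepts. Our constructions use no Abox and no inverse roles, and hypotheses may contain every symbol of the terminology.

Section 3 proves density for $\mathcal T_0$. Section 4 contains the main construction, and Section 5 derives the lower bounds.

## 2 The minimality problem in Description Logics

$\mathcal{ALER}$ concepts are built from $\top$, $\bot$, atoms and negated atoms by conjunction, value restrictions and existential restrictions. Roles are conjunctions of primitive roles. All our constructions use one primitive role $P$, so they also apply to $\mathcal{ALE}$. We abbreviate

$$\Box C=\forall P.C,\qquad \Diamond C=\exists P.C.$$

The *depth* of a concept is its nesting depth of restrictions.

As in [1], a *terminology* is a finite set of definitions of the following kinds. Cycles and several definitions of one atom are allowed, and every interpretation satisfying the definitions is a model.

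| Definition | Interpretation |
|---|---|
| $A\leftarrow C$ | $A^{\mathcal I}\supseteq C^{\mathcal I}$ |
| $A\to C$ | $A^{\mathcal I}\subseteq C^{\mathcal I}$ |
| $A=C$ | $A^{\mathcal I}=C^{\mathcal I}$ |

The hypotheses are all concepts over the symbols of the terminology. Subsumption $\sqsubseteq$, strict subsumption $\sqsubset$ and equivalence $\equiv$ are relative to the axioms under discussion. They are decidable, uniformly in the terminology [3].

**Definition 1.** A *step* $C\rightsquigarrow D$ is a pair of concepts with $C\sqsupseteq D$. We call $C$ a *generalization* of $D$. The step is *proper* iff $C\sqsupset D$, and *minimal* iff it is proper and no $E$ satisfies $C\sqsupset E\sqsupset D$. Its *interval* consists of the equivalence classes of all $E$ with $C\sqsupseteq E\sqsupseteq D$, ordered from general to specific.

A *(downward) refinement operator* is a set of steps. It is

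- *weakly complete* iff every satisfiable concept can be reached from $\top$, up to equivalence;
- *effective* iff its set of steps is computably enumerable (c.e.).

Effectiveness does not require local finiteness.

## 3 A terminology without minimal steps

**Theorem 2.** *Relative to $\mathcal T_0$, for all concepts $C\sqsupset D$ there is a concept $E$ with $C\sqsupset E\sqsupset D$.*

*Proof.* In a model of $\mathcal T_0$ every element has a successor, since an element without one would belong to $A$. Moreover, $\neg A\equiv\Diamond A$ and $A\equiv\Box\Diamond A$.

By rewriting its top-level conjuncts, every concept $Y$ can be put in the form

$$\Box V\sqcap\Diamond Y_1\sqcap\dots\sqcap\Diamond Y_m.$$

For such a form let $\mathit{succ}(Y)=\{V,\ V\sqcap Y_1,\dots,V\sqcap Y_m\}$. Then:

- (a) $Y\not\sqsubseteq\Diamond X$ iff no member of $\mathit{succ}(Y)$ is subsumed by $X$.
- (b) $Y\not\sqsubseteq\Box X$ iff all members of $\mathit{succ}(Y)$ are satisfiable and $V\not\sqsubseteq X$.

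The implications from left to right are immediate, using the existence of successors for (a). For the converses, take disjoint models with elements witnessing the conditions on the right. Add a new root with exactly these elements as successors, and put it in $A$ iff none of them is in $A$. This is a model of $\mathcal T_0$ whose root witnesses the left side.

Say that $X'$ *splits $X$ over $Y$* iff

$$X\sqsubseteq X',\qquad Y\not\sqsubseteq X',\qquad Y\sqcap X'\not\sqsubseteq X.$$

We claim that for every $X$ and every finite set $\mathcal Y$ of concepts not subsumed by $X$, some $X'\sqsupseteq X$ splits $X$ over all $Y\in\mathcal Y$. The theorem follows: if $D'$ splits $D$ over $C$, take $E=C\sqcap D'$.

Since $\neg A\equiv\Diamond A$ and $\bot\equiv A\sqcap\Diamond A$, we may use induction on concepts built from $\top$ and $A$. For $X=\top$ the set $\mathcal Y$ is empty.

1. **$X=A$.** Let $Z=\Diamond\Diamond A$, so $A\sqsubseteq Z$. In the two-element cycle with one element in $A$, the other element satisfies neither $A$ nor $Z$. A new root pointing to both elements satisfies $Z$ but not $A$.

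   Choose $n$ such that all members of $\mathcal Y$ have depth at most $2n$, and let $X'=(\Box\Diamond)^nZ$. Then $A\equiv(\Box\Diamond)^nA\sqsubseteq X'$. Given $Y\in\mathcal Y$, take a tree model whose root satisfies $Y\sqcap\neg A$. Below each node of depth $2n$ outside $A$, we may substitute any model whose root is outside $A$. This preserves $\mathcal T_0$, and preserves $Y\sqcap\neg A$ at the root.

   If all substituted roots satisfy $Z$, then the root satisfies $X'$, so $Y\sqcap X'\not\sqsubseteq A$. If none does, then $Z$ and $A$ coincide at depth $2n$. The root then fails $X'$, so $Y\not\sqsubseteq X'$.

2. **$X=X_1\sqcap X_2$.** Choose $X_1'$ for the members of $\mathcal Y$ not subsumed by $X_1$. Then choose $X_2'$ for those concepts $Y$ and $Y\sqcap X_1'$, with $Y\in\mathcal Y$, that are not subsumed by $X_2$. Let $X'=X_1'\sqcap X_2'$.

   Each $Y$ fails to be subsumed by some $X_i$, so $Y\not\sqsubseteq X'$. If $Y\sqcap X_1'\not\sqsubseteq X_2$, then $Y\sqcap X'\not\sqsubseteq X_2$. Otherwise $Y\sqcap X'\equiv Y\sqcap X_1'$. In that case $Y\not\sqsubseteq X_1$, as $Y\sqsubseteq X_1$ would give $Y\sqsubseteq X$. Hence $Y\sqcap X'\not\sqsubseteq X_1$.

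3. **$X=\Diamond X_1$ or $X=\Box X_1$.** Choose $X_1'$ for all members of the sets $\mathit{succ}(Y)$ that are not subsumed by $X_1$.

   In the first case, (a) shows that $\Diamond X_1'$ splits $X$ over $Y$. Indeed, conjoining it to $Y$ only adds $V\sqcap X_1'$ to $\mathit{succ}(Y)$, and $V\sqcap X_1'\not\sqsubseteq X_1$.

   In the second case, (b) shows the same for $\Box X_1'$. Here each member of $\mathit{succ}(Y)$ stays satisfiable when conjoined with $X_1'$: either it was already subsumed by $X_1$, or the conjunction is not subsumed by $X_1$. ∎

## 4 Linear orders inside a single refinement step

**Theorem 3.** *From an index of a c.e. set $W\subseteq\mathbb Q$ one can compute a terminology $\mathcal T_W$, with one role and an atom $A\sqsubset\top$, such that:*

1. *Up to equivalence, the generalizations of $A$ are $\top$, $A$, and concepts $C_p$ for $p\in W$, where $C_p$ is computable from $p$.*
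2. *$\top\sqsupset C_p\sqsupset A$, and $C_p\sqsupset C_{p'}$ whenever $p<p'$.*
3. *No generalization of $A$ contains $\bot$ or negation.*

The concept $C_p$ will describe a computation that enumerates $p$. The difficulty is to exclude all other generalizations. We arrange that incomplete parts of a description are tautologies, and that an incorrect description is equivalent to a correct one or to $A$.

### 4.1 Hiding auxiliary atoms

A concept is *positive* iff it contains neither $\bot$ nor negation. Suppose the atoms are divided into *visible* and *hidden* ones. A *visible concept* is a positive concept containing only visible atoms. The next proposition uses the familiar device of making two disjoint copies of the auxiliary symbols.

**Proposition 4.** *From a finite set $\mathcal G$ of inclusions between positive concepts one can compute a terminology $\mathcal T$ such that $\mathcal T$ and $\mathcal G$ entail the same subsumptions between visible concepts. Moreover, relative to $\mathcal T$, every generalization of a visible concept is visible.*

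*Proof.* Take a new atom $M$, and write $M^1=M$ and $M^2=\neg M$. Take two copies $X^1,X^2$ of each hidden atom $X$, and let $C^i$ be $C$ with its hidden atoms replaced by their $i$-th copies. The terminology contains $M\to\Box M$ and $M\leftarrow\Diamond M$. For each inclusion $\gamma=(C\sqsubseteq D)$ and $i=1,2$, it also contains

$$Z_\gamma^i\leftarrow M^i\sqcap C^i,\qquad Z^i_\gamma\to D^i,$$

where $Z^i_\gamma$ is a new atom.

A model of $\mathcal G$ gives a model of $\mathcal T$ for each $i$. Make $M^i$ true everywhere, interpret $X^i$ as $X$ and $Z_\gamma^i$ as $C$, and leave the other copies empty. Conversely, in a model of $\mathcal T$ the elements reachable from a given element all satisfy the same $M^i$. They form a model of $\mathcal G$ if $X$ is read as $X^i$. This proves the first assertion.

The one-element loop with all atoms true satisfies every positive concept, and hence $\mathcal G$. It gives two one-element models of $\mathcal T$, in both of which every visible concept holds. A concept holds in a one-element loop only if it contains no $\bot$ and all its literals hold. The only literals true in both models are the visible atoms. ∎

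### 4.2 Encoding the order by runs

Let $\Gamma$ be a finite alphabet with a distinguished letter $e$, and let $\Gamma_0=\Gamma\setminus\{e\}$. A *sequence* is an infinite word over $\Gamma$ with only finitely many letters other than $e$. A *row* is a sequence in $\Gamma_0^*e^\omega$. We write $\varepsilon$ for the row $e^\omega$. Every row has the form $aw$ for a letter $a$ and a row $w$; in particular $\varepsilon=e\varepsilon$.

The interleaving $u\otimes w=u_1w_1u_2w_2\cdots$ satisfies

$$(au)\otimes w=a\,(w\otimes u).\tag{1}$$

**Definition 5.** A *row system* has a finite set $\Lambda$ of *moves*, including two moves $\ell$ and $r$, and a designated subset of *branching* moves. Each move $d$ has a partial injective function $f_d$ on rows and a deterministic finite automaton $\mathcal D_d$. For all sequences $u,w$ we require:

$$\mathcal D_d\text{ accepts no prefix of }u\otimes w\quad\text{iff}\quad u\text{ is a row and }f_d(u)=w.$$

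A *run* is a word $\sigma=d_1\cdots d_n$ for which $w_\sigma=f_{d_n}(\cdots f_{d_1}(\varepsilon)\cdots)$ is defined. A *fork* is a run whose last move is branching. We further require:

- if $\sigma$ is a fork, the runs of the form $\sigma d$ are exactly $\sigma\ell$ and $\sigma r$;
- if a run $\sigma$ is not a fork, there is at most one run $\sigma d$, and then $d\notin\{\ell,r\}$.

The longest common prefix $\pi$ of two distinct forks $\tau,\tau'$ is again a fork. We put $\tau<\tau'$ iff $\tau$ begins with $\pi\ell$ or $\tau'$ begins with $\pi r$. This is the usual left-to-right order on the nodes of a binary tree.

**Proposition 6.** *From an index of a c.e. set $W\subseteq\mathbb Q$ one can compute a row system and a computable order isomorphism from $W$ onto its forks.*

*Proof.* Insert the elements of $W$, as they are enumerated, into a binary search tree. The occupied addresses form a c.e. prefix-closed subset of $\{0,1\}^*$, whose left-to-right order is that of $W$.

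Consider a Turing machine with one semi-infinite tape that stores an address, initially empty. It waits until this address is occupied, and then enters a special state. From that state it passes to one of two other states, from which it appends $0$ or $1$, respectively, to the address and repeats. Apart from this choice it is deterministic.

Write configurations as words over $\Gamma_0$ with exactly one state symbol. Write instructions as length-preserving rewriting rules with exactly one state symbol on each side. Each rule is a move $d$. The function $f_d$ applies the rule and appends one tape blank, which is a letter of $\Gamma_0$. It is injective, because the state symbol locates the rewritten part. One further move maps $\varepsilon$ to the initial configuration and is undefined elsewhere.

The branching moves are the rules entering the special state, and $\ell,r$ are the two rules leaving it. The requirements on runs hold, and the forks correspond to the occupied addresses.

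The rows $v$ and $f_d(v)$ differ only in a fixed window and the appended blank. Thus the finite prefixes of the words $v\otimes f_d(v)$ form a regular language, as they plainly do for the initial move. Let $\mathcal D_d$ accept its complement.

Suppose $\mathcal D_d$ accepts no prefix of $u\otimes w$. Take a prefix of even length that ends in $ee$ and contains all letters other than $e$. It is also a prefix of some $v\otimes f_d(v)$. Rows are constant after their first $e$, so $u=v$ and $w=f_d(v)$. The converse is immediate. ∎

Making a step reversible by naming its instruction goes back to Bennett [2]. Lexicographic orders on encoded instances are used for an undecidability proof in [4].

### 4.3 The inclusions

Fix a row system. Assume that its automata have disjoint state sets, and let $q_d$ be the initial state of $\mathcal D_d$.

The visible atoms are the letters, the moves, and three further atoms $s,H,A$, all distinct. The start symbol $s$ counts as non-branching. The hidden atoms are $U,K,N,F,L$ and one atom $Q_q$ for each automaton state $q$. We abbreviate

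$$\Theta=\Gamma_0\cup\Lambda\cup\{s\},\qquad \mathit{All}_d=d\sqcap\Box K\sqcap N\sqcap H,\qquad G=\Diamond \mathit{All}_\ell.$$

**The inclusions of $\mathcal G$**

| Name | Inclusion | Range |
|---|---|---|
| [U] | $U\sqsubseteq\Box U\sqcap t$ | $t\in\Theta\cup\{e,H\}$ |
| [e] | $e\sqsubseteq\Box\Diamond e$ | |
| [K] | $K\sqsubseteq\Diamond e\sqcap\Diamond(a\sqcap\Box K)$ | $a\in\Gamma_0$ |
| [N] | $N\sqsubseteq\Diamond(e\sqcap N)\sqcap\Diamond(a\sqcap\Box K\sqcap N)$ | $a\in\Gamma_0$ |
| [H] | $H\sqsubseteq\Diamond \mathit{All}_d$ | $d\in\Lambda$ |
| [T1] | $\top\sqsubseteq\Diamond(H\sqcap\Box U)$ | |
| [T2] | $\top\sqsubseteq\Diamond(t\sqcap H\sqcap\Diamond U)$ | $t\in\Theta$ |
| [T3] | $\top\sqsubseteq\Diamond(d\sqcap\Box K\sqcap N)$ | $d\in\Lambda\cup\{s\}$ |
| [F] | $e\sqsubseteq F$ and $\Box\Diamond(a\sqcap F)\sqsubseteq F$ | $a\in\Gamma$ |
| [L] | $H\sqsubseteq L$ and $\Diamond(d\sqcap F\sqcap L)\sqsubseteq L$ | $d\in\Lambda$ |
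| [Q1] | $\top\sqsubseteq Q_q$ | $q$ accepting |
| [Q2] | $\Diamond(a\sqcap F\sqcap Q_{q'})\sqsubseteq Q_q$ | transitions $q\xrightarrow{a}q'$ |
| [Err] | $d\sqcap L\sqcap Q_{q_d}\sqsubseteq H$ | $d\in\Lambda$ |
| [Up] | $\Diamond(d\sqcap F\sqcap H)\sqsubseteq H$ | $d\in\Lambda\setminus\{\ell\}$ |
| [Left] | $\Diamond(\ell\sqcap F\sqcap H)\sqsubseteq G$ | |
| [Right] | $\Diamond(r\sqcap F\sqcap L)\sqsubseteq G$ | |
| [Fork] | $d\sqcap G\sqsubseteq H$ | non-branching $d\in\Lambda\cup\{s\}$ |
| [A] | $A\equiv\Diamond(s\sqcap\Box\Diamond e\sqcap H)$ | both directions |

Informally, $K$ supplies all rows, $N$ all interleavings, and $H$ all continuations of a run, correct or not. The concept $G$ supplies all continuations starting with $\ell$. The atoms $F$ and $L$ recognize complete descriptions of a row and of a continuation, while [T1]–[T3] make incomplete descriptions trivial. A mistake produces $H$, which propagates back to the nearest fork at which the run turned left.

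Until the proof of Theorem 3, subsumption is relative to $\mathcal G$. By [T1] every element has a successor. Hence $U$ is subsumed by every visible concept.

We describe rows by the concepts

$$\langle\varepsilon\rangle=\Diamond e,\qquad\langle aw\rangle=\Diamond(a\sqcap\Box\langle w\rangle)\quad(a\in\Gamma_0).$$

By [e], [F] and induction, the following hold for all rows, including $\varepsilon$:

$$\Box\langle w\rangle\sqsubseteq F,\qquad \langle aw\rangle\equiv\Diamond(a\sqcap F\sqcap\Box\langle w\rangle).\tag{2}$$

We also need three inductively defined classes of concepts. Here $a\in\Gamma_0$ and $d\in\Lambda$.

- *Row concepts* $R$ are non-empty conjunctions of concepts $\Diamond e$ and $\Diamond(a\sqcap\Box R)$.
- *Overlay concepts* $O$ are possibly empty conjunctions of concepts $\Diamond(e\sqcap O)$ and $\Diamond(a\sqcap\Box R\sqcap O)$.
- *Run concepts* $S$ are non-empty conjunctions of concepts $H$ and $\Diamond(d\sqcap\Box R\sqcap O\sqcap S)$.

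The letters $R,O,S$ always range over these classes. Induction using [K], [N], [H], [F] and [L] gives

$$K\sqsubseteq R,\qquad \Box R\sqsubseteq F,\qquad N\sqsubseteq O,\qquad H\sqsubseteq S\sqsubseteq L.\tag{3}$$

Define $\mathit{rows}(\Diamond e)=\{\varepsilon\}$ and $\mathit{rows}(\Diamond(a\sqcap\Box R))=a\cdot\mathit{rows}(R)$, and take unions for conjunctions. Then $\mathit{rows}(R)$ is non-empty, and $R\sqsubseteq\langle w\rangle$ for each of its members $w$. If $w$ is the only member, then $R\equiv\langle w\rangle$.

A *trail* from an element $x_0$ is a finite or infinite path $x_0,x_1,x_2,\dots$ in which every $x_i$ with $i\ge1$ satisfies $F$ and a letter $a_i\in\Gamma$. It *spells* $a_1a_2\cdots$.

Two row descriptions whose quantifiers alternate in opposite phases force a common trail, on which a finite automaton can compare them. This is reminiscent of the comparison of two independent processes by Pnueli and Rosner [12].

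**Proposition 7.** *Let $u,w$ be rows. The following hold in all models of $\mathcal G$.*

1. *Every instance of $\langle u\rangle\sqcap\Box\langle w\rangle$ has a trail spelling $u\otimes w$.*
2. *Suppose $\langle u\rangle\sqcap\Box\langle w\rangle\not\sqsubseteq O$. Then there is a pair of sequences $(u',w')$, differing from $(u,w)$ in exactly one component, such that every instance of $\langle u\rangle\sqcap\Box\langle w\rangle\sqcap O$ has a trail spelling $u'\otimes w'$.*
3. *If an instance of $d\sqcap L$ outside $H$ has a trail spelling $u'\otimes w'$, for a move $d$ and sequences $u',w'$, then $f_d(u')=w'$.*

*Proof.* 1. Write $u=av$. By (2), the instance has a successor satisfying $a\sqcap F\sqcap\langle w\rangle\sqcap\Box\langle v\rangle$. Iterate and use (1).

2. We use induction on $O$. Choose a conjunct $\Diamond(e\sqcap O')$ or $\Diamond(a\sqcap\Box R\sqcap O')$ that does not subsume $\langle u\rangle\sqcap\Box\langle w\rangle$. Deleting $O'$ from it leaves a row concept $R_0$. If $\mathit{rows}(R_0)$ contains some $u'\ne u$, apply part 1 to $(u',w)$.

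Otherwise write $u=av$, where now $a=e$ is allowed. The conjunct is equivalent to $\Diamond(a\sqcap F\sqcap\Box\langle v\rangle\sqcap O')$. By (2) and the choice of the conjunct, $\langle w\rangle\sqcap\Box\langle v\rangle\not\sqsubseteq O'$. Induction gives a pair $(w',v')$ differing from $(w,v)$ in exactly one component. By (1), the pair $(av',w')$ is as required.

3. Otherwise $\mathcal D_d$ accepts a prefix of $u'\otimes w'$. The instance then satisfies $Q_{q_d}$ by [Q1] and [Q2], and $H$ by [Err]. ∎

### 4.4 Collapsing incorrect descriptions

Let $\lambda$ be the empty run. Write $d_\sigma$ for the last move of a run $\sigma$, with $d_\lambda=s$, and put

$$B_\sigma=d_\sigma\sqcap\Box\langle w_\sigma\rangle.$$

Let $\Phi(\sigma)$ consist of the forks having $\sigma$ as a prefix, together with a new greatest element $\infty$. For $\tau\in\Phi(\sigma)$ define

$$E_{\sigma,\tau}=\begin{cases}H&\text{if }\tau=\infty,\\ G&\text{if }\tau=\sigma,\\ \Diamond(B_{\sigma d}\sqcap E_{\sigma d,\tau})&\text{if }\sigma d\text{ is a prefix of the fork }\tau.\end{cases}$$

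Finally, let $C_\tau=\Diamond(B_\lambda\sqcap E_{\lambda,\tau})$. Thus $C_\infty\equiv A$.

**Proposition 8.** *If $\tau<\tau'$ in $\Phi(\sigma)$, then $E_{\sigma,\tau'}\sqsubseteq E_{\sigma,\tau}$.*

*Proof.* By (3), $\mathit{All}_d\sqsubseteq B_{\sigma d}\sqcap H$ whenever $\sigma d$ is a run. Induction using [H] and [L] therefore gives

$$H\sqsubseteq E_{\sigma,\tau}\sqsubseteq L.\tag{4}$$

This settles the case $\tau'=\infty$. Otherwise, by monotonicity, we may assume that $\sigma$ is the longest common prefix of $\tau$ and $\tau'$. Then $\tau'$ equals $\sigma$ or begins with $\sigma r$, so $E_{\sigma,\tau'}\sqsubseteq G$ by (2), (4) and [Right]. Likewise $\tau$ equals $\sigma$ or begins with $\sigma\ell$, so $G\sqsubseteq E_{\sigma,\tau}$ by (4). ∎

**Proposition 9.** *For every run $\sigma$ and run concept $S$ there is a $\tau\in\Phi(\sigma)$ with $B_\sigma\sqcap S\equiv B_\sigma\sqcap E_{\sigma,\tau}$.*

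*Proof.* We use induction on $S$. For $S=H$ take $\tau=\infty$. For a conjunction take the greatest of the values obtained for its conjuncts, using Proposition 8.

Now let $S=\Diamond Y$ with $Y=d\sqcap\Box R\sqcap O\sqcap S'$, and write $w=w_\sigma$. Then

$$B_\sigma\sqcap S\equiv B_\sigma\sqcap\Diamond(\langle w\rangle\sqcap Y),\qquad \mathit{All}_d\sqsubseteq Y\sqsubseteq d\sqcap F\sqcap L.$$

*Case 1: $\langle w\rangle\sqcap Y\sqsubseteq H$.* If $d\ne\ell$, then [Up] and (3) give $B_\sigma\sqcap S\equiv B_\sigma\sqcap H$, and we take $\tau=\infty$.

If $d=\ell$, then [Left] and $G\sqsubseteq S$ give $B_\sigma\sqcap S\equiv B_\sigma\sqcap G$. If $\sigma$ is a fork, take $\tau=\sigma$. If not, $B_\sigma\sqcap G\equiv B_\sigma\sqcap H$ by [Fork] and [H], and we take $\tau=\infty$.

*Case 2: some instance of $\langle w\rangle\sqcap Y$ lies outside $H$.* By parts 1 and 3 of Proposition 7, every member of $\mathit{rows}(R)$ equals $f_d(w)$. Hence $\sigma d$ is a run and $R\equiv\langle w_{\sigma d}\rangle$.

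Since $f_d$ is an injective function, its graph contains no pair differing from $(w,w_{\sigma d})$ in exactly one component. Parts 2 and 3 therefore give $\langle w\rangle\sqcap\Box\langle w_{\sigma d}\rangle\sqsubseteq O$. With the induction hypothesis for $S'$, we obtain

$$\langle w\rangle\sqcap Y\ \equiv\ \langle w\rangle\sqcap B_{\sigma d}\sqcap S'\ \equiv\ \langle w\rangle\sqcap B_{\sigma d}\sqcap E_{\sigma d,\tau}$$

for some $\tau\in\Phi(\sigma d)$. The case assumption excludes $\tau=\infty$. Thus $B_\sigma\sqcap S\equiv B_\sigma\sqcap E_{\sigma,\tau}$. ∎

### 4.5 A model of the inclusions

It remains to show that the $C_\tau$ are distinct and that $A$ has no other non-trivial generalizations. One interpretation $\mathcal I$ serves both purposes.

Its elements are listed below, with their visible atoms other than $A$ and their successors. We use three sets of elements:

$$J=\{j\}\cup\{j_t:t\in\Theta\}\cup\{j'_d:d\in\Lambda\cup\{s\}\},\qquad \mathbf n=\{n_a:a\in\Gamma\},\qquad\mathbf h=\{h_d:d\in\Lambda\}.$$

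| Element | Atoms | Successors |
|---|---|---|
| $\ast$ | all | $\ast$ |
| $j$ | $H$ | $\ast$ |
| $j_t$ | $t,H$ | $\ast,\ o$ |
| $j'_d$ | $d$ | $J,\ k,\ \mathbf n$ |
| $o$ | none | $J,\ o$ |
| $k$ | none | $J,\ o,\ c_\varepsilon$, all $k_a$ |
| $k_a$ ($a\in\Gamma_0$) | $a$ | $J,\ k$ |
| $n_a$ ($a\in\Gamma_0$) | $a$ | $J,\ k,\ \mathbf n$ |
| $n_e$ | $e$ | $J,\ b_\varepsilon,\ \mathbf n$ |
| $h_d$ ($d\in\Lambda$) | $d,H$ | $J,\ k,\ \mathbf n,\ \mathbf h$ |
| $h_s$ | $s,H$ | $J,\ b_\varepsilon,\ \mathbf h$ |
| $b_w$ ($w$ a row) | none | $J,\ o,\ c_w$ |
| $c_{aw}$ ($aw$ a row) | $a$ | $J,\ b_w$ |
| $c_{au,w}$ ($au,w$ rows) | $a$ | $J,\ b_u,\ c_{w,u}$ |
| $x^\tau_\sigma$ ($\sigma$ a prefix of the fork $\tau$) | $d_\sigma$ | $J,\ b_{w_\sigma}$, and those listed below |
| $y^\tau$ ($\tau$ a fork) | none | $J,\ o,\ x^\tau_\lambda$ |
| $y^\infty$ | none | $J,\ o,\ h_s$ |

The further successors of $x^\tau_\sigma$ are

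- $c_{w_\pi,w_\sigma}$, if $\sigma=\pi d$ for a move $d$;
- $x^\tau_{\sigma d}$, if $\sigma d$ is a prefix of $\tau$;
- $h_\ell$, if $\sigma=\tau$ or $\sigma r$ is a prefix of $\tau$. In both cases $\sigma$ is a fork and $\sigma\le\tau$.

The atom $A$ is interpreted according to [A]. The hidden atoms are interpreted as follows.

- $U$ holds at $\ast$ only.
- $N$ holds on $\{\ast\}\cup J\cup\mathbf n\cup\mathbf h$, and $K$ holds on this set and at $k$.
- $F$ holds at the elements that do not have $o$ as a successor.
- $L$ holds at the instances of $H$ and at all $x^\tau_\sigma$.
- $Q_q$ holds at the elements with a finite, possibly empty, trail spelling a word accepted from $q$.

**Proposition 10.** *$\mathcal I$ is a model of $\mathcal G$, and $y^\infty$ satisfies $A$.*

*Proof.* [U], [Q1], [Q2] and [A] hold by definition.

For [K], [N], [H] and [T1]–[T3], the element $\ast$ is a witness whenever it is a successor. Otherwise the witnesses lie in $\mathbf n$ for [K] and [N], in $\mathbf h$ for [H], and in $J$ for [T1]–[T3]. The one exception is [K] at $k$, where the witnesses are $c_\varepsilon$ and the $k_a$.

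The instances of $e$ are $\ast$, $n_e$, $c_\varepsilon$ and the $c_{\varepsilon,w}$. They all satisfy $F$. Each of their successors satisfies $K$, or is $b_\varepsilon$, or has the form $c_{w,\varepsilon}$. In each case it has a successor in $e$. This proves [e] and the first half of [F]. The second half holds because no successor of $o$ satisfies both $F$ and a letter.

For a move $d$, the instances of $d\sqcap F\sqcap L$ are $\ast$, $h_d$ and the $x^\tau_{\sigma d}$. Only the first two satisfy $H$. Their predecessors are as follows.

- The predecessors of $\ast$ and $h_d$ satisfy $H$, except for the $x^\tau_\sigma$ that point to $h_\ell$.
- The only predecessor of $x^\tau_{\sigma d}$ is $x^\tau_\sigma$, which points to $h_\ell$ if $d=r$.

The instances of $\mathit{All}_\ell$ are exactly $\ast$ and $h_\ell$. These facts give [L], [Up], [Left] and [Right]. They also give [Fork], because $x^\tau_\sigma$ points to $h_\ell$ only if $\sigma$ is a fork.

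For [Err] we need only consider the elements $x^\tau_{\sigma d}$. Such an element has exactly one successor satisfying $F$ and a letter, namely $c_{w_\sigma,w_{\sigma d}}$. Likewise, the only such successor of $c_{au,w}$ is $c_{w,u}$. By (1), every finite trail from $x^\tau_{\sigma d}$ spells a prefix of $w_\sigma\otimes w_{\sigma d}$. No such prefix is accepted by $\mathcal D_d$, so $Q_{q_d}$ fails there.

Finally, $h_s$ satisfies $s\sqcap\Box\Diamond e\sqcap H$, so $y^\infty$ satisfies $A$. ∎

**Proposition 11.** *The element $o$ satisfies no $C_\tau$ with $\tau\in\Phi(\lambda)$. For a fork $\tau$, the element $y^\tau$ satisfies $C_\tau$, but no $C_{\tau'}$ with $\tau'>\tau$.*

*Proof.* Every element with a successor $c_w$ or $c_{w,v}$ satisfies $\langle w\rangle$. This is clear for $w=\varepsilon$. For $w=aw'$ with $a\in\Gamma_0$ it follows by induction: every successor of $c_w$ or $c_{w,v}$ either satisfies $K$ or has a successor of the form $c_{w'}$ or $c_{w',v'}$.

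Consequently all successors of $x^\tau_\sigma$ satisfy $\langle w_\sigma\rangle$, so $x^\tau_\sigma$ satisfies $B_\sigma$. Since $x^\tau_\tau$ satisfies $G$, the element $y^\tau$ satisfies $C_\tau$.

By (2) and (4), a witness for $C_{\tau'}$ must satisfy $s\sqcap F\sqcap L$. No successor of $o$ does so, and the only such successor of $y^\tau$ is $x^\tau_\lambda$. As the latter is outside $H$, the element $y^\tau$ fails $C_\infty$.

Suppose $y^\tau$ satisfies $C_{\tau'}$ for a fork $\tau'$. Follow the witnesses from $x^\tau_\lambda$ along the moves of $\tau'\ell$. Each satisfies its move together with $F\sqcap L$, and the last satisfies $H$. The path must therefore pass from some $x^\tau_\sigma$ to $h_\ell$. Then $\sigma$ is a fork with $\sigma\le\tau$, and $\sigma\ell$ is a prefix of $\tau'\ell$. Hence $\tau'\le\sigma\le\tau$. ∎

### 4.6 The generalizations of $A$

**Proposition 12.** *Let $X$ be a visible concept not containing $A$.*

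1. *If $X$ holds at $o$, $k$, $b_\varepsilon$ or a member of $J$, then $\Diamond X\equiv\top$. If $X$ holds at an element in the table below, then $\Diamond X$ is equivalent to $\top$ or to a concept of the form shown.*
2. *If $X$ holds at $o$, then $X\equiv\top$. If it holds at $b_\varepsilon$, then $X\equiv\top$ or $X\equiv\Diamond e$. If it holds at $k$, it is equivalent to $\top$ or to a row concept. If it holds at $y^\infty$, it is equivalent to a possibly empty conjunction of concepts $\Diamond(B_\lambda\sqcap S)$.*

| Element | Form of $\Diamond X$ |
|---|---|
| $c_\varepsilon$ | $\Diamond e$ |
| $k_a$ | $\Diamond(a\sqcap\Box R)$ |
| $n_e$ | $\Diamond(e\sqcap O)$ |
| $n_a$ ($a\in\Gamma_0$) | $\Diamond(a\sqcap\Box R\sqcap O)$ |
| $h_d$ ($d\in\Lambda$) | $\Diamond(d\sqcap\Box R\sqcap O\sqcap S)$ |
| $h_s$ | $\Diamond(B_\lambda\sqcap S)$ |

*Proof.* We prove both parts together by induction on depth. Write

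$$X\equiv X_0\sqcap\Box Y\sqcap\Diamond X_1\sqcap\dots\sqcap\Diamond X_m,$$

where $X_0$ is a conjunction of atoms, the $X_i$ with $i\ge1$ have smaller depth, and $Y$ is $\top$ or has smaller depth. If $X$ holds at an element, then $Y$ holds at all its successors, and each $X_i$ with $i\ge1$ holds at some successor.

*Part 2.* The four elements concerned carry no visible atom other than possibly $A$, and they have $o$ as a successor. So $X_0$ is empty, and $Y\equiv\top$ by induction. Applying part 1 to $X_1,\dots,X_m$ and reading off the lists of successors gives the assertion.

*Part 1.* If $X_0$ contains no atom other than $H$, then $H\sqcap\Box U\sqsubseteq X$, and $\Diamond X\equiv\top$ by [T1]. This covers $o$, $k$, $b_\varepsilon$ and $j$.

Otherwise $X_0$ is $t$ or $t\sqcap H$, for the unique $t\in\Theta\cup\{e\}$ carried by the element. If $t\in\Theta$ and $Y\equiv\top$, then $t\sqcap H\sqcap\Diamond U\sqsubseteq X$, and $\Diamond X\equiv\top$ by [T2]. This covers $j_t$, which has $o$ as a successor.

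In the remaining cases, part 2 applied to $Y$ gives the following.

- At $c_\varepsilon$ and $n_e$, $Y$ is equivalent to $\top$ or $\Diamond e$. So $\Box Y$ is redundant by [e].
- At $h_s$ we have $Y\equiv\Diamond e$.
- All the other elements have $k$ as a successor, so $Y$ is equivalent to a row concept.

Now replace each $\Diamond X_i$ by the form given by induction. This yields the forms in the table, with two exceptions. At $h_d$ or $h_s$ the part $S$ may be missing, and at $j'_d$ it is always missing. In these cases $\Diamond X$ is equivalent to a concept $\Diamond(d\sqcap\Box R\sqcap O)$ with $d\in\Lambda\cup\{s\}$. This is equivalent to $\top$ by [T3] and (3). ∎

*Proof of Theorem 3.* Take the row system of Proposition 6 and form $\mathcal G$. Let $\mathcal T_W$ be the terminology given by Proposition 4.

By [Left] and (3), $G\equiv\Diamond(\ell\sqcap\Box\Diamond e\sqcap H)$. With this replacement, all $C_\tau$ are visible. Let $C_p=C_\tau$ for the fork $\tau$ corresponding to $p\in W$. Propositions 4, 8 and 11 give $A\sqsubset\top$ and part 2.

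Let $X$ be any generalization of $A$ relative to $\mathcal T_W$. By Proposition 4, $X$ is visible, which proves part 3, and $A\sqsubseteq X$ also holds relative to $\mathcal G$. Eliminate $A$ from $X$ using [A]. The result holds at $y^\infty$ by Proposition 10.

By Proposition 12, $X$ is therefore equivalent to a conjunction of concepts $\Diamond(B_\lambda\sqcap S)$. By Proposition 9, each conjunct is equivalent to some $C_\tau$ with $\tau\in\Phi(\lambda)$. By Proposition 8, $X$ is equivalent to $\top$ or to a single $C_\tau$. Proposition 4 transfers this equivalence to $\mathcal T_W$, proving part 1. ∎

## 5 Consequences for refinement operators

Theorem 3 is best possible as a statement about linear intervals.

**Corollary 13.** *There is a terminology $\mathcal T^*$ with one role such that the following are equivalent for every linear order with a first and a last element.*

1. *It has a computable copy.*
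2. *It is isomorphic to an interval relative to some $\mathcal{ALER}$ terminology.*
3. *It is isomorphic to an interval relative to $\mathcal T^*$.*

*Proof.* Clearly 3 implies 2. The concepts in an interval form a decidable set with a decidable quasi-order. Selecting the first concept of each equivalence class shows that 2 implies 1.

Let $W_0,W_1,\dots$ be a standard enumeration of the c.e. subsets of $\mathbb Q$. Let $W$ consist of $\mathbb N$ and, for each $i$, an effective copy of $W_i$ inside $(i,i+1)$. Put $\mathcal T^*=\mathcal T_W$. The interval of $C_i\rightsquigarrow C_{i+1}$ is $W_i$ with two endpoints added. Every computable linear order embeds computably into $\mathbb Q$, so every computable order with two distinct endpoints arises in this way. The one-element order is the interval of $\top\rightsquigarrow\top$. ∎

**Corollary 14.** *Given an $\mathcal{ALER}$ terminology and a proper step $C\rightsquigarrow D$, the following problems have the stated complexity.*

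1. *Whether the step is minimal is $\Pi^0_1$-complete.*
2. *Whether it decomposes into finitely many minimal steps is $\Sigma^0_2$-complete.*
3. *Whether its interval has no infinite strictly descending chain is $\Pi^1_1$-complete, and likewise for ascending chains.*

*Hardness holds already with one role, $C=\top$ and $D$ an atom.*

*Proof.* The upper bounds follow by counting quantifiers, since subsumption is decidable. For $\top\rightsquigarrow A$ relative to $\mathcal T_W$, the questions ask whether $W$ is empty, whether it is finite, and whether it (or its reverse) is well ordered. These properties of c.e. subsets of $\mathbb Q$ are complete for $\Pi^0_1$, $\Sigma^0_2$ and $\Pi^1_1$, respectively [13]. ∎

One might still hope that, where minimal steps suffice, an algorithm can at least take steps that are nearly minimal. This fails for every computable meaning of "nearly". Let $|C|$ denote the length of $C$.

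**Theorem 15.** *There is a terminology with one role and an atom $A$ whose strict generalizations form, up to equivalence, a single sequence*

$$\top=X_0\sqsupset X_1\sqsupset X_2\sqsupset\cdots$$

*of positive concepts, with the following property. Let $\rho$ be an effective operator that has proper steps ending, up to equivalence, in infinitely many of the $X_j$. Then for every computable $g:\mathbb N\to\mathbb N$, the operator $\rho$ has infinitely many steps $C\rightsquigarrow D$ with*

$$C\equiv X_i,\qquad D\equiv X_j,\qquad j-i>g(|C|+|D|).$$

*In particular, this holds for every effective, weakly complete operator.*

*Proof.* Let $V_0,V_1,\dots$ be a standard enumeration of the c.e. subsets of $\mathbb Q\times\mathbb Q\times\mathbb N$. Enumerate $\mathbb N$ into $W$. In addition, for each $n$, wait for the first triple $(p,q,m)\in V_n$ with $q>\max(p,n)$. If one appears, enumerate into $W$ $m$ distinct rationals strictly between $\max(p,n)$ and $q$.

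Each $n$ contributes finitely many points, all greater than $n$. So $W$ has finitely many elements below any bound, and has order type $\omega$. By Theorem 3, $\mathcal T_W$ has the required sequence of generalizations. Write $C_{-1}=\top$.

Fix $\rho$, $g$ and a bound $b$. Consider the steps $C\rightsquigarrow D$ of $\rho$ with $C\equiv C_p$ and $D\equiv C_q$, where $p\in W\cup\{-1\}$, $q\in W$ and $q>\max(p,b)$. The corresponding triples $(p,q,g(|C|+|D|))$ form a c.e. set, say $V_n$.

A step ending in some $X_j$ must start in some $X_i$. By the assumption on $\rho$, the values of $q$ in $V_n$ are therefore unbounded, and the construction acted on one of these triples. The corresponding step has at least $g(|C|+|D|)$ of the concepts $X_0,X_1,\dots$ strictly inside its interval. Since $b$ was arbitrary, there are infinitely many such steps.

Finally, a weakly complete operator reaches every $X_j$ from $\top$. For $j\ge1$, the last proper step on the way ends in a concept equivalent to $X_j$. ∎

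For this terminology, the operator consisting of all minimal steps reaches every $X_j$, whereas an effective operator making only minimal steps reaches just finitely many of them. In particular, minimality is undecidable for one fixed terminology.

## 6 Conclusions

As noted in [1], completeness of a refinement operator survives the addition of a terminology. Minimality behaves very differently. Two definitions can remove all minimal steps. Where minimal steps do suffice, an algorithm may be unable to find or even approximate them. The intervals of Theorem 3 contain no occurrence of $\bot$, so exempting the steps that introduce $\bot$ does not help.

A general guarantee of minimality must therefore restrict the terminology or the hypotheses. Bounding the depth of hypotheses is one option, since the hypothesis space is then finite up to equivalence and minimality becomes decidable. All our terminologies are cyclic, and we leave open what can be guaranteed for acyclic $\mathcal{ALER}$ terminologies.
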